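# Bound Entanglement with Negative Partial Transpose Avoids an Open Piece of the PPT Boundary in Every Local Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faisal found bound entangled states with a negative partial transpose (NPT) by stepping just outside the set of states with a positive partial transpose (PPT). We prove that this step cannot be taken everywhere. Whenever both local dimensions are at least three, there is a ball that contains both PPT and NPT states, and in which every NPT state is distillable. Its center is an explicit two-qutrit state. Its radius is positive, but we do not estimate it. No fixed number of copies suffices for distillation in the ball. Every state in the ball also activates every NPT state. With Faisal's two-qutrit example, it follows that distillable entanglement is neither convex nor additive already on two qutrits.

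Our method purifies bound entanglement. From copies of any state in the ball, local operations with postselection recover the center to any accuracy. The protocol uses Reed–Muller codes, as in magic state distillation, and its proof needs no computer.

## I. INTRODUCTION

Alice and Bob hold many copies of a state $\rho$, and they may use local operations and classical communication (LOCC). The *distillable entanglement* $E_D(\rho)$ counts the Bell states per copy that they can extract with vanishing error. The state is *distillable* if $E_D(\rho)>0$. An entangled state that is not distillable is *bound entangled*. We write $\rho^\Gamma$ for the transpose on Bob's system. The state is *PPT* if $\rho^\Gamma\succeq0$, and *NPT* otherwise. PPT states are never distillable [1].

Faisal recently proved that undistillable NPT states exist in every local dimension at least three [2]. His examples lie just outside the PPT set. Call a PPT state $\pi$ a *regular boundary point* if it has full rank and the kernel of $\pi^\Gamma$ is spanned by one vector of Schmidt rank at least three. For each fixed $n$, no state close enough to such a point can be distilled from $n$ copies (Lemma 7, after Refs. [3–5]). This suggests that Faisal's result might extend to all these points.

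> *Are the states just beyond a regular boundary point always undistillable?*

Earlier results point toward a positive answer. Let $|\varphi\rangle$ be a unit vector of Schmidt rank at least three in a space of total dimension $D$, and let
$$\pi_\varphi=(I-|\varphi\rangle\langle\varphi|)^\Gamma/(D-1).$$
This is a regular boundary point. Faisal proved that $\epsilon\,\omega+(1-\epsilon)\pi_\varphi$ is NPT and bound entangled for all small $\epsilon>0$, whenever the state $\omega$ satisfies $\langle\varphi|\omega^\Gamma|\varphi\rangle<0$ [2, Theorem 3]. Bandyopadhyay and Roychowdhury had conjectured this [5]. Johnston and Lovitz then showed that a state in local dimension $d\ge3$ is undistillable if the ratio of its extreme eigenvalues is at most $1+2.02/(d-1)$ [6, Theorem 5]. This covers a whole neighborhood of the Werner boundary state, which is proportional to $dI-\mathrm{SWAP}$.

In the other direction, Watrous gave a family of distillable states that need arbitrarily many copies [7]. Every NPT state is *activated* by some PPT state, which means that their tensor product is distillable [8]. Vollbrecht and Wolf found *universal activators*, which activate all NPT states [9]. These lie on the boundary of the PPT set. Their existence does not answer the question: an NPT state near a universal activator is only a noisy activator, and its negative eigenvalue can be far smaller than the noise.

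Here we show that the noise can be removed, and that the answer is no.

*Results.—* We write $[v]=|v\rangle\langle v|$, so that $[00+22]$ stands for the vector $|0,0\rangle+|2,2\rangle$. On two qutrits let
$$P=[00+22]+[01+10]+[11]+[02]+[20],\qquad \sigma=P/7. \tag{1}$$
The state $\sigma$ is PPT, because
$$P^\Gamma=[02+20]+[00+11]+[22]+[01]+[10]. \tag{2}$$
In larger local dimensions we place $\sigma$ on the first three basis vectors of each party.

**Theorem 1.** *There are constants $r_0>0$ and $C$ with the following property. Let $d_A,d_B\ge3$, and let $\rho$ be a state on $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$ with $\|\rho-\sigma\|_1<r_0$.*

*(a) For every $0<\delta\le1/2$, an LOCC protocol with postselection turns at most $C\log^5(1/\delta)$ copies of $\rho$ into a two-qutrit state $\sigma'$ with $\|\sigma'-\sigma\|_1\le\delta$.*

*(b) The state $\rho\otimes\omega$ is distillable for every finite-dimensional NPT state $\omega$.*

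*(c) The state $\rho$ is distillable if and only if it is NPT.*

The ball contains interior points of the PPT set, so (b) gives universal activators in the interior. It also contains regular boundary points. From them we get the exact opposite of Faisal's theorem on $\pi_\varphi$, for every $|\varphi\rangle$ that his theorem covers.

**Theorem 2.** *Let $|\varphi\rangle$ be a unit vector of Schmidt rank at least three on $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$. There is a regular boundary point $\pi$ with $\pi^\Gamma|\varphi\rangle=0$ such that (a), (b) and (c) hold for all states in a neighborhood of $\pi$.*

*Moreover, let $\omega$ be a state with $\langle\varphi|\omega^\Gamma|\varphi\rangle<0$. There are $c_1,c_2,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, the state $\rho_\epsilon=\epsilon\,\omega+(1-\epsilon)\pi$ is distillable, and the least number $n(\epsilon)$ of copies from which it can be distilled satisfies*
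$$c_1\log(1/\epsilon)\le n(\epsilon)\le c_2\log^5(1/\epsilon).$$

So the PPT boundary has open pieces of two kinds. Near the Werner boundary state, all NPT states are bound entangled [6]. Near $\pi$, none is.

*Consequences.—* Faisal deduced that $E_D$ is neither additive nor convex, using an activator and a flag on larger spaces. Shor, Smolin and Terhal had earlier activated some two-qutrit Werner states with a two-qutrit PPT state [10], but those Werner states are not known to be undistillable.

**Corollary 3.** *For every NPT bound entangled two-qutrit state $\omega$ there is a two-qutrit PPT state $\pi$ of full rank such that $\pi\otimes\omega$ is distillable, and $\epsilon\,\omega+(1-\epsilon)\pi$ is distillable for all small $\epsilon>0$. So $E_D$ is neither additive nor convex on two qutrits.*

*Proof.* Choose a unit vector with $\langle\varphi|\omega^\Gamma|\varphi\rangle<0$. It has Schmidt rank three, since $\omega$ is undistillable (Fact 1). Apply Theorem 2. Such a state $\omega$ exists by Ref. [2, Theorem 2(c)], whose proof is computer-aided. ∎

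In particular, Faisal's theorem on mixtures with separable states [2, Theorem 7] does not extend to mixtures with PPT states.

*The method and its sources.—* We build a PPT state $\tau$ in local dimension eight that becomes a product of six qubit states after a nonlocal change of basis. Alice and Bob cannot make this change of basis. However, they can apply a local filter, built from Reed–Muller codes, that still acts on the six qubits separately in the new basis. This filter corrects errors.

The codes and the 15-to-1 recursion come from the magic state distillation of Bravyi and Kitaev [11]. Our states are grid states in the sense of Refs. [12, 13], and we do not claim that $\sigma$ itself is new. Krebs and Gachechiladze applied local filters to several grid states to concentrate their Schmidt number [13]. Our activation step is a two-qutrit form of Ishizaka's observation that PPT states can raise the Schmidt rank [14].

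*Structure of the paper.—* Section II collects standard facts. Section III purifies $\tau$. In Sec. IV we prepare a noisy version of $\tau$ from copies of $\sigma$. Section V shows that $\sigma$ is a universal activator, and Sec. VI proves the theorems.

## II. NOTATION AND STANDARD FACTS

A *filter* is a map $X\mapsto(A\otimes B)X(A\otimes B)^\dagger$, and a *separable operation* is a finite sum of filters. Up to a positive factor, every separable operation is LOCC with postselection: Alice and Bob choose a term at random, attempt its rescaled filter, and forget the choice.

We write $\|\cdot\|$ for the operator norm. The partial transpose preserves the Hilbert–Schmidt norm, so $\|X^\Gamma\|\le\|X\|_1$. A *cell* is a pair of basis labels, one for Alice and one for Bob.

We say that $\rho$ is *distillable from $n$ copies* if $\langle\psi|(\rho^\Gamma)^{\otimes n}|\psi\rangle<0$ for some $|\psi\rangle$ of Schmidt rank at most two.

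**Fact 1** [1, 3, 4]. *A state is distillable exactly when it is distillable from $n$ copies for some $n$.*

A filter $A\otimes B$ acts on partial transposes as the filter $A\otimes\bar B$, and filters do not raise the Schmidt rank. So if the output of a separable operation is distillable from one copy, then so is its input.

**Fact 2** [15, Chap. 13]. *A nonzero function $\mathbb F_2^q\to\mathbb F_2$ of degree at most $k\le q$ equals one on at least $2^{q-k}$ points.*

**Fact 3** [16]. *If $\Delta$ is Hermitian with Hilbert–Schmidt norm at most one, then $I+\Delta$ is separable.*

## III. THE METHOD

### A. A state in local dimension eight

Alice's labels are $a=(x,\xi)$ and Bob's labels are $b=(y,\eta)$, with $x,y\in\mathbb F_2^2$ and $\xi,\eta\in\mathbb F_2$. Let $x\wedge y=x_1y_2+x_2y_1$. This form is bilinear, and $x\wedge x=0$. Let $\Sigma$ be the set of the 32 cells with
$$\xi+\eta=x\wedge y.$$
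For a cell $c=(a,b)$ in $\Sigma$, put $e=(1,\,x_1+y_1)$ and
$$a'=(x+e,\ \xi+e\wedge y),\qquad b'=(y+e,\ \eta+x\wedge e).$$

**Lemma 1.** *The maps $c\mapsto(a',b')$, $c\mapsto(a,b')$ and $c\mapsto(a',b)$ are permutations of $\Sigma$. The first one, which we call $g$, is an involution.*

*Proof.* All three images lie in $\Sigma$, by bilinearity and $e\wedge e=0$. The first map keeps $x_1+y_1$, and the other two flip it. So in each case the image determines $e$, and then $c$. Applying $g$ twice uses the same $e$ twice and returns $c$. ∎

For $0\le\lambda\le1$ we define the states
$$\tau_\lambda=\frac{\Pi+\lambda G}{32},\qquad \Pi=\sum_{c\in\Sigma}|c\rangle\langle c|,\quad G=\sum_{c\in\Sigma}|gc\rangle\langle c|,$$
and we let $\tau=\tau_1$.

**Lemma 2.** *A filter turns $\tau$ into $\sigma$.*

*Proof.* Each party keeps the three labels with last bit zero and first two bits $(0,0)$, $(1,1)$, $(1,0)$, and calls them $0,1,2$. Among these nine cells, only $12$ and $21$ lie outside $\Sigma$. The map $g$ exchanges $00$ with $22$, and $01$ with $10$. It sends $11$, $02$ and $20$ to cells that are not kept. So $\Pi+G$ restricts to $P$. ∎

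### B. A local filter in nonlocal coordinates

We relabel the 64 cells by six new bits:
$$\begin{aligned}
u&=x_1, & v&=x_2+x_1t, & z&=\xi+x_1(y_2+ty_1),\\
t&=x_1+y_1,\quad & w&=y_2+x_1t,\quad & s&=\xi+\eta+x\wedge y.
\end{aligned}\tag{3}$$
This is a bijection, because we can solve in turn for $x_1,y_1,x_2,y_2,\xi,\eta$.

The set $\Sigma$ is given by $s=0$. The map $g$ flips $x_1$ and $y_1$, and it adds $t$ to $x_2$ and $y_2$. It also adds $e\wedge y=y_2+ty_1$ to $\xi$, and it does not change this quantity. So $g$ flips $u$ and fixes the other five bits. With the Pauli matrix $X$, and in the order $u,t,v,w,z,s$,
$$\tau_\lambda=\frac{I+\lambda X}{2}\otimes\Big(\frac I2\Big)^{\otimes4}\otimes|0\rangle\langle0| .\tag{4}$$

Let $q\in\{4,5\}$, and index $n=2^q-1$ copies by the nonzero points of $\mathbb F_2^q$. For a function $f:\mathbb F_2^q\to\mathbb F_2$, let $f^*$ be the list of its values at these points. Define maps from $n$ qubits to one qubit by
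$$K_k=\sum_{\deg f\le k}|f(0)\rangle\langle f^*|,\qquad k=1,2,3 .$$
Alice applies $K_1$, $K_2$ and $K_3$ to her $n$ qubits $x_1$, $x_2$ and $\xi$, respectively. Bob does the same with $y_1$, $y_2$ and $\eta$. We call the resulting product operator $K$.

**Lemma 3.** *If the output and all input copies are written in the coordinates (3), then*
$$K=K_1\otimes K_1\otimes K_2\otimes K_2\otimes K_3\otimes K_3 .$$

*Proof.* We have $K=\sum_F|F(0)\rangle\langle F^*|$, where $F=(x_1,y_1,x_2,y_2,\xi,\eta)$ runs over the sextuples of functions with degrees at most $(1,1,2,2,3,3)$. Apply (3) to $F$ at every point of $\mathbb F_2^q$. The resulting functions $(u,t,v,w,z,s)$ obey the same degree bounds. The inverse substitution also preserves these bounds. So (3) permutes the set of sextuples. ∎

### C. Fifteen copies remove a large phase noise

**Lemma 4.** *For $q=4$, the filter $K$ turns $\tau_\lambda^{\otimes15}$ into a positive multiple of $\tau_{\lambda'}$, where*
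$$\lambda'=\frac{15\lambda^7+\lambda^{15}}{1+15\lambda^8}.$$
*Starting from $\lambda=3/4$, the iterates converge to one.*

*Proof.* By (4) and Lemma 3, we can treat the six qubits separately. By Fact 2, $f^*$ determines $f$. Hence $K_kK_k^\dagger$ is a positive multiple of $I$, and $K_3|0\cdots0\rangle=|0\rangle$. For the first qubit,
$$K_1(I+\lambda X)^{\otimes15}K_1^\dagger=\sum_{f,f'}\lambda^{|f^*+f'^*|}\,|f(0)\rangle\langle f'(0)|,$$
where $|\cdot|$ is the Hamming weight. Put $h=f+f'$. Among the affine functions with $h(0)=0$, one has $|h^*|=0$ and fifteen have $|h^*|=8$. Among those with $h(0)=1$, one has weight $15$ and fifteen have weight $7$. This gives $\lambda'$.

Next,
$$\lambda'-\lambda=\frac{\lambda^7(1-\lambda^2)}{1+15\lambda^8}\Big(15-\sum_{j=-3}^{3}\lambda^{2j}\Big).$$
For $3/4\le\lambda<1$ we have $\lambda^{-2}<1.8$, so the sum is less than $1.8^3+1.8^2+1.8+4<15$. So the iterates increase. They are at most one, and their limit is a fixed point, which must be one. ∎

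### D. Thirty-one copies remove every small noise

For $q=5$, let $\Phi(\rho)$ be $K\rho^{\otimes31}K^\dagger$ divided by its trace.

**Lemma 5.** *There are $\delta_0>0$ and $C_0$ such that every state with $\|\rho-\tau\|_1<\delta_0$ satisfies $\|\Phi^j(\rho)-\tau\|_1\le C_0\,2^{-2^j}$ for all $j\ge0$.*

*Proof.* *Step 1: one faulty copy.* In $\tau^{\otimes31}$, replace the copy at one point $p$ by an arbitrary matrix $E$. We claim that $K$ turns the result into a multiple of $\tau$. By linearity we may take $E$ to be a product over the six qubits of (3). So it is enough to treat each factor of (4) at $\lambda=1$, with a $2\times2$ matrix $E$ at the point $p$.

By Fact 2, a function of degree at most three that vanishes outside $\{0,p\}$ is zero. Also, for $k\ge1$ the pair $(f(0),f(p))$ takes its four values equally often on the functions of degree at most $k$. There are three cases.

- *The other copies are $I/2$.* A pair $f,f'$ contributes only if it agrees outside $\{0,p\}$, so $f=f'$. The output is proportional to $\sum_fE_{f(p),f(p)}|f(0)\rangle\langle f(0)|$, which is a multiple of $I$.
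- *The other copies are $|0\rangle\langle0|$.* Only $f=f'=0$ contributes, and the output is a multiple of $|0\rangle\langle0|$.
- *The other copies are $|+\rangle\langle+|$.* For each bit $\beta$, the map $K_1$ sends $|\beta\rangle_p\otimes|+\rangle^{\otimes30}$ to a positive multiple of $\sum_{f(p)=\beta}|f(0)\rangle$. This vector is a multiple of $|+\rangle$.

This proves the claim. The same three formulas show that $K\tau^{\otimes31}K^\dagger$ is a positive multiple of $\tau$.

*Step 2: quadratic convergence.* Expand $(\tau+E)^{\otimes31}$ in $E$. By Step 1, the terms of order zero and one give multiples of $\tau$. So there is a constant $M$ with $\|\Phi(\rho)-\tau\|_1\le M\|\rho-\tau\|_1^2$ in a ball around $\tau$. Choose $\delta_0\le1/(2M)$ smaller than the radius of this ball. By induction, $M\|\Phi^j(\rho)-\tau\|_1\le2^{-2^j}$. ∎

## IV. FROM TWO QUTRITS TO DIMENSION EIGHT

**Proposition 4.** *A separable operation turns finitely many copies of $\sigma$ into a positive multiple of $\tau_{3/4}$.*

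We first build a state that has the shape of a binary tree, and then we fold the tree onto $\Sigma$.

*Proof.* *Step 1: the tree state.* Split $\{1,\dots,2^{12}\}$ into halves repeatedly, and call the resulting sets *intervals*. There are $2^k$ intervals at depth $k$, and those at depth $12$ are single points. An interval $W=\{l,\dots,r\}$ that is not a point has the halves $W^-=\{l,\dots,m\}$ and $W^+=\{m+1,\dots,r\}$.

The *cells of $W$* are $(l,r)$ and $(m+1,m)$. In each of them, Alice holds the left end of one half and Bob holds the right end of the other half. A point $W=\{i\}$ has the single cell $(i,i)$. Let $|v_W\rangle$ be the sum of the basis vectors of the cells of $W$, and let
$$T=\sum_W[v_W].$$
In Steps 2 to 4 we obtain $T$ from copies of $P$ by one filter. We use the following observation about an interval $V$ that is not a point.

$(*)$ If $V$ lies in a half of $W$, then $V^+$ contains the left end of neither half of $W$, and $V^-$ contains the right end of neither half.

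*Step 2: the filter.* We take one copy of $P$ for each pair of intervals $V\subsetneq U$ that are not points. Let $H$ be the half of $U$ that contains $V$, and let $H'$ be the other half. For this pair, we give Alice's index $i$ and Bob's index $j$ a label in $\{0,1,2\}$:

| | $i$ has label 1 | $i$ has label 2 | $j$ has label 1 | $j$ has label 2 |
|---|---|---|---|---|
| $H=U^-$ | $i\in U^+$ | $i\in V^+$ | $j\notin U^-$ | $j\in V^-$ |
| $H=U^+$ | $i\notin U^+$ | $i\in V^+$ | $j\in U^-$ | $j\in V^-$ |

All other indices have label $0$. Let $\alpha(i)$ and $\beta(j)$ be the strings of labels over all pairs $(U,V)$. Alice applies $\sum_i|i\rangle\langle\alpha(i)|$, and Bob applies $\sum_j|j\rangle\langle\beta(j)|$.

Each entry of the output is a product of entries of $P$. By (1), the entry between two cells is one if, for every pair $(U,V)$, their labels lie in the same one of the *groups*
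$$\{00,22\},\quad\{01,10\},\quad\{11\},\quad\{02\},\quad\{20\}.$$
Otherwise the entry is zero. We say that a cell is *removed* if some pair gives it the label $12$ or $21$.

*Step 3: the cells that remain.* Suppose that $(U,V)$ removes the cell $(i,j)$. By the table, either $i\in V^+$ and $j\notin H$, or $j\in V^-$ and $i\notin H$. So $i\ne j$. Every interval $W$ that contains both indices strictly contains $H$, and hence $V$ lies in a half of $W$. By $(*)$, $(i,j)$ is not a cell of $W$. So no cell of an interval is removed.

Conversely, let $i\neq j$, and let $U$ be the smallest interval that contains both. The two indices lie in different halves of $U$. Suppose that $i$ is not the left end of its half $H$. Then $i\in V^+$ for some interval $V\subseteq H$, and $j\in H'$. By the table, $(U,V)$ removes the cell. In the same way, the cell is removed if $j$ is not the right end of its half. So exactly the cells of the intervals remain.

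*Step 4: the entries between them.* Fix a pair $(U,V)$. The two cells of $U$ have the labels $01$ and $10$. The two cells of $V$ have the labels $00$ and $22$. For any other interval $W$, its two cells have equal labels. Indeed, each of the sets $U^\pm,V^\pm$ contains $W$, is disjoint from $W$, or is covered by $(*)$. So the entry between the two cells of one interval is one.

To separate different intervals, put
$$\delta_U(i,j)=\mathbf 1[i\in U^+]-\mathbf 1[j\in U^-].$$
If the pair $(U,V)$ gives a cell the labels $(\alpha,\beta)$, then
$$\delta_U=\pm\big(\mathbf 1[\alpha=1]+\mathbf 1[\beta=1]-1\big),\qquad \delta_V=\mathbf 1[\alpha=2]-\mathbf 1[\beta=2],$$
where the sign depends only on the pair. Both functions are constant on each group. Every interval that is not a point occurs in some pair. So two cells with a nonzero entry have the same value of every $\delta_U$.

On a cell of $W$, the value of $\delta_U$ is $+1$ if $W\subseteq U^+$, is $-1$ if $W\subseteq U^-$, and is zero otherwise. These values determine $W$. Hence the output is $T$.

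*Step 5: folding the tree.* Fix $c\in\Sigma$. We define maps $A_c,B_c$ into $\mathbb C^8$, together with a cell $c_W\in\Sigma$ for every interval $W$. For an interval $W=\{l,\dots,r\}$ at depth $k$, we maintain
$$A_c|l\rangle=\kappa_A|a\rangle,\qquad B_c|r\rangle=\kappa_B|b\rangle,\qquad c_W=(a,b),\qquad \kappa_A\kappa_B=2^{-k/2}.$$
At the root we take $c_W=c$ and $\kappa_A=\kappa_B=1$. If $W$ is not a point, we set
$$A_c|m+1\rangle=\frac{\kappa_A}{\sqrt2}|a'\rangle,\qquad B_c|m\rangle=\frac{\kappa_B}{\sqrt2}|b'\rangle .$$
Then the condition holds for the halves, with $c_{W^-}=(a,b')$ and $c_{W^+}=(a',b)$. Each basis vector is assigned exactly once on each side.

The filter $A_c\otimes B_c$ sends $|v_W\rangle$ to $2^{-k/2}\big(|c_W\rangle+\tfrac12|gc_W\rangle\big)$ for $k<12$, and to $2^{-k/2}|c_W\rangle$ for $k=12$. We sum these filters over $c$. By Lemma 1, each $c_W$ then runs once through $\Sigma$. So each of the depths $0,\dots,11$ contributes $\tfrac54\Pi+G$, and depth $12$ contributes $\Pi$. The total is $16\,\Pi+12\,G$, which is a multiple of $\tau_{3/4}$. ∎

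## V. THE STATE $\sigma$ IS A UNIVERSAL ACTIVATOR

**Lemma 6.** *Let $Y$ be a Hermitian bipartite matrix with $\|Y\|\le1$, and let $k\ge2$. Suppose that $\langle\psi|Y|\psi\rangle\le-\nu<0$ for a unit vector of Schmidt rank at most $k+1$. Then there is a unit vector of Schmidt rank at most $k$ with*
$$\langle\chi|\sigma^\Gamma\otimes Y|\chi\rangle\le-\nu^3/1568 .$$

*Proof.* Write $\psi=\sum_{j=1}^{k+1}e_j\otimes f_j$ in Schmidt form, with vectors $e_j,f_j$ of norm at most one. Let $\theta=\sqrt\nu/2$, and let $\chi=\sum_{j=1}^ka_j\otimes b_j$, where
$$\begin{aligned}
a_1&=|0\rangle e_1+\theta\,|2\rangle e_{k+1}, & b_1&=|2\rangle f_1+\theta^{-1}|0\rangle f_{k+1},\\
a_2&=|0\rangle e_2+\theta^{-2}|1\rangle e_1,\quad & b_2&=|2\rangle f_2-\theta\,|1\rangle f_{k+1},
\end{aligned}$$
and $a_j=|0\rangle e_j$, $b_j=|2\rangle f_j$ for $j\ge3$. Let $\chi_{ab}$ be the component of $\chi$ at the cell $ab$ of the two qutrits. Then
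$$\chi_{02}+\chi_{20}=\psi,\qquad\chi_{00}+\chi_{11}=0,\qquad\chi_{10}=0,$$
$$\chi_{22}=\theta\,e_{k+1}\otimes f_1,\qquad\chi_{01}=-\theta\,e_2\otimes f_{k+1}.$$
By (2), $\langle\chi|P^\Gamma\otimes Y|\chi\rangle\le-\nu+2\theta^2=-\nu/2$. At most seven components are nonzero, and each has norm at most $\theta^{-2}$. So $\|\chi\|^2\le112/\nu^2$. We normalize $\chi$ and use $\sigma=P/7$. ∎

**Proposition 5.** *Suppose that $\rho$ has property (a) of Theorem 1. Let $\omega$ be an NPT state, and let $-\nu$ be the smallest eigenvalue of $\omega^\Gamma$. Then $\rho^{\otimes n}\otimes\omega$ is distillable from one copy for some $n\le C'\log^5(2/\nu)$. The constant $C'$ depends only on $C$ and on the local dimensions of $\omega$.*

*Proof.* Let $d$ be the smaller local dimension of $\omega$. If $d=2$, take $n=0$. Otherwise, apply Lemma 6 a total of $d-2$ times, starting from $Y=\omega^\Gamma$. We get a unit vector of Schmidt rank at most two on which $(\sigma^{\otimes(d-2)}\otimes\omega)^\Gamma$ has expectation value at most $-c\,\nu^{3^{d-2}}$. Here $0<c\le1$ depends only on $d$.

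Replacing $\sigma$ by a state $\sigma'$ with $\|\sigma'-\sigma\|_1\le\delta$ changes this value by at most $(d-2)\delta$. So the value stays negative for $\delta=c\,\nu^{3^{d-2}}/d$. By (a), Alice and Bob can prepare $d-2$ copies of such a state $\sigma'$ from at most $(d-2)\,C\log^5(1/\delta)$ copies of $\rho$. ∎

## VI. PROOFS OF THE THEOREMS

*Proof of Theorem 1.* We first restrict each party to its first three basis vectors. This fixes $\sigma$, and it at most doubles the distance to $\sigma$ after normalization. So for (a) it is enough to treat two qutrits.

By Proposition 4 and Lemma 4, there are a number $N$ and a separable operation $\Lambda$ such that $\Lambda(\sigma^{\otimes N})$ is nonzero and, after normalization, lies at distance less than $\delta_0$ from $\tau$. The normalized output is a continuous function of the input near $\sigma$. So the same holds for every $\rho$ in a small ball around $\sigma$. This fixes $r_0$.

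We now apply $j$ rounds of $\Phi$, and then the filter of Lemma 2. By Lemma 5, this turns $31^jN$ copies of $\rho$ into a state at distance $O(2^{-2^j})$ from $\sigma$, uniformly in $\rho$. Accuracy $\delta$ is reached with $2^j=O(\log(1/\delta))$. Since $31^j\le(2^j)^5$, this proves (a).

Statement (b) follows from Proposition 5 and Fact 1. For (c), take $\omega=\rho$ if $\rho$ is NPT. If $\rho$ is PPT, it is undistillable. ∎

The lower bound in Theorem 2 comes from the following lemma, whose argument goes back to Refs. [3–5].

**Lemma 7.** *For every regular boundary point $\pi$ there is a $0<\kappa<1$ such that no state with $\|\rho-\pi\|_1\le\kappa^n$ is distillable from $n$ copies.*

*Proof.* Let the unit vector $\varphi$ span the kernel of $\pi^\Gamma$, and let $S=I-[\varphi]$. Then $\pi^\Gamma\succeq\gamma S$ for some $0<\gamma\le1$. Let $\mu<1$ be the sum of the squares of the two largest Schmidt coefficients of $\varphi$.

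The matrix $Y=\mu I-[\varphi]$ has nonnegative expectation values on vectors of Schmidt rank at most two. So does its tensor product with any separable matrix, and $S$ is separable by Fact 3. Since $S=(1-\mu)I+Y$,
$$S^{\otimes n}=(1-\mu)^nI+\sum_{j=1}^n(1-\mu)^{j-1}\,I^{\otimes(j-1)}\otimes Y\otimes S^{\otimes(n-j)} .$$
So $(\pi^\Gamma)^{\otimes n}$ has expectation value at least $\gamma^n(1-\mu)^n$ on every unit vector of Schmidt rank at most two. Replacing $\pi$ by $\rho$ changes this value by at most $n\kappa^n\le(2\kappa)^n$. We take $\kappa=\gamma(1-\mu)/2$. ∎

*Proof of Theorem 2.* *Step 1: a regular boundary point in the ball.* Let $k$ be the Schmidt rank of $\varphi$. Let $\varphi_0$ be the unit vector proportional to
$$|0,0\rangle-|1,1\rangle+|0,2\rangle-|2,0\rangle+\sum_{j=3}^{k-1}|j,j\rangle .$$
It has Schmidt rank $k$, and $\sigma^\Gamma\varphi_0=0$ by (2). The state $\pi_{\varphi_0}$ has full rank, since the largest eigenvalue of $[\varphi_0]^\Gamma$ is the square of the largest Schmidt coefficient. So for small $\zeta>0$, the state $\pi_0=(1-\zeta)\sigma+\zeta\,\pi_{\varphi_0}$ is a regular boundary point inside the ball of Theorem 1. The kernel of $\pi_0^\Gamma$ is spanned by $\varphi_0$.

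*Step 2: moving the kernel.* The two vectors have the same Schmidt rank, so there are invertible $A$ and $B$ with $(A\otimes\bar B)^\dagger\varphi=\varphi_0$. Let $\pi$ be the state proportional to $(A\otimes B)\pi_0(A\otimes B)^\dagger$. It is a regular boundary point with $\pi^\Gamma\varphi=0$. The inverse filter takes a neighborhood of $\pi$ into the ball. So (a) holds in this neighborhood, and (b) and (c) follow as before.

*Step 3: the number of copies.* For small $\epsilon$, the state $\rho_\epsilon$ lies in this neighborhood. Its partial transpose has an eigenvalue at most $\epsilon\langle\varphi|\omega^\Gamma|\varphi\rangle<0$. Proposition 5, with $\rho_\epsilon$ in both roles, gives the upper bound on $n(\epsilon)$. Since $\|\rho_\epsilon-\pi\|_1\le2\epsilon$, Lemma 7 gives $2\epsilon>\kappa^{n(\epsilon)}$. This is the lower bound. ∎

## VII. DISCUSSION

Theorem 1 limits other proof methods as well. The states with a certificate of Faisal's kind form a family of undistillable states that is closed under tensor products [17, Proposition 4.3]. By (b), any family with these two properties that contains one state of our ball consists only of PPT states. So no such family can contain both an NPT state and all interior points of the two-qutrit PPT set.

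We have not tried to make the ball large. The tree state alone uses 40,962 copies of $\sigma$, so the radius that our proof gives is very small. We also do not know the true growth of $n(\epsilon)$ between our two bounds.

We do not know how to decide whether a given regular boundary point has bound entangled NPT states next to it. Theorem 2 and Ref. [2] show that the kernel of the partial transpose does not decide this. Our results say nothing about the threshold on the line of Werner states.
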